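# An Exact Worst-Case Capture-Rate Law for Real-Time Bidirectional Energy Storage Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a residential battery with renewable generation that can buy from and sell to the grid. We ask how much of its perfect-foresight savings can be secured in real time when the load, the generation and the bounded nonnegative prices are arbitrary. The battery starts empty. The model includes conversion losses, power limits, an export cap and a convex usage cost, but no fixed entry cost.

Let $F(X)$ be the perfect-foresight bill savings when at most $X$ units of energy may be discharged in $T_o$ slots. For a linear usage cost $cX$, we give a real-time algorithm that uses the same battery, does not know $F$, and on every input has net savings of at least
$$\max_X\{2XF'(X)-F(X)-cX\}-O\big(\sqrt{T_o\log T_o}\big).$$
The guaranteed share of $F(X)$ is thus twice the elasticity of $F$, minus one.

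We prove a matching converse for every concave, piecewise-linear savings curve whose breakpoints are whole battery cycles and whose slopes fit under the price cap. When such a curve is scaled up, there are inputs of proportional length that have exactly this curve and on which no controller does better to leading order. This holds even for controllers that know the input distribution and have a perfect forecast of any fixed length. For convex usage costs, we determine the corresponding value when the curve is known.

**Index Terms**—Energy storage, energy selling, real-time control, perfect foresight, capture rate, competitive analysis

## I. Introduction

A home battery earns money by moving energy from slots in which it is cheap to slots in which it is valuable. With on-site generation and the right to sell back, the value of energy in a slot depends on two prices, the load and the generation. These inputs are uncertain, and their statistics change over time.

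Storage is commonly valued by optimizing its schedule in hindsight. An operating controller obtains only a part of that value, known as the capture rate. We would like to know what capture rate can be guaranteed without a statistical model, for the installed battery, against the optimum over the whole period.

With selling allowed, no positive constant works for all inputs, so a guarantee must depend on some feature of the input. We show that one feature of the hindsight problem yields an exact answer. This feature is the curve of optimal savings against battery throughput.

### A. Related Works

Our starting point is the work of Li and Dong [1], who apply Lyapunov optimization [2] to bidirectional storage with arbitrary inputs. Their benchmark optimizes separately over frames of $T$ slots. Their bound on the per-slot gap grows with $T$ and shrinks with the capacity. For a fixed battery and a long period, it therefore says little about the full-period optimum. Recent regret bounds for storage compare with a class of causal policies [3].

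Capture rates have been estimated from market data in [4], [5], and [5] also bounds the value of a forecast by its information content. Exact methods for the hindsight value and its sensitivities are given in [6].

Competitive ratios against the full hindsight optimum are known for procurement without selling [7], [8]. For trading in both directions, Azar et al. [9] obtain logarithmic ratios when the benchmark pays inflated purchase prices. They also show that no finite ratio exists without such a handicap. Prophet inequalities [10], [11] and regret rates [12] are available under stochastic assumptions such as independence.

The closest earlier idea is Pastukhov's analysis of the kagi trading rule [13]. Its contrarian version sells when a price has risen by $h$ from its last trough, and buys when the price has fallen by $h$ from its last peak. Pastukhov expresses the profit through the number and mean size of the price swings, and shows that the rule breaks even on Brownian motion. The same swings determine the hindsight profit under a transaction cost [14]. For a single price and no quantity limits, our Theorem 1 is essentially this identity. Storage, however, has no single price path, because each price applies to a limited quantity that depends on the load and the generation.

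### B. Contributions

For the model of [1] with zero entry costs and an initially empty battery, we prove the following.

- **A guarantee on every input.** We route trading opportunities online to small cells of the battery, with no loss of hindsight value at a given throughput toll, and run the kagi rule in each cell. This gives the bound $2XF'(X)-F(X)$ up to a constant (Theorem 1). For linear usage costs, the best $X$ is matched without knowing $F$, up to a sublinear term (Theorem 2).
- **A converse for each curve.** We decompose a savings curve into curves generated by price martingales. For the curves described in the abstract, this shows that the guarantee is optimal to leading order among guarantees based on the curve (Theorem 3). For a lossy battery and a high enough price level, the converse holds even under a publicly known periodic tariff.
- **An exact competitive ratio.** Suppose that there is no usage cost, that trading margins are at most $\Delta$, and that the benchmark alone pays a toll $h$ per unit discharged. Then the best guaranteed multiple of its savings is exactly $h/(\Delta-h)$, up to a sublinear term (Proposition 2).

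### C. Organization and Notations

Sections II and III give the model and the problem. Section IV presents the algorithms and Section V their performance. Section VI works out examples, and Section VII concludes. The longer proofs are in the appendices.

*Notations*: We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Table I lists the main symbols.

**Table I. Main symbols**

| Symbol | Meaning |
|---|---|
| $B$, $z_t$, $u_t$ | usable capacity, stored energy, and its change in slot $t$ |
| $\Gamma$, $P$ | bounds on $\lvert u_t\rvert$ and on marginal prices |
| $J(u)$, $X(u)$ | bill savings and throughput of schedule $u$ |
| $\Phi(X)$ | battery usage cost |
| $F(X)$ | hindsight savings with throughput at most $X$ |
| $\delta_j$, $X_j$ | slopes and breakpoints of $F$ |
| $V(h)$ | hindsight savings net of a toll $h$ per unit discharged |

## II. System Model

The system operates in slots $t=1,\dots,T_o$.

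*1) Renewable generation and grid:* The input in slot $t$ consists of the load $W_t\ge0$, the generation $S_t\ge0$, and the selling and buying prices $0\le P_{s,t}<P_{b,t}\le P_b^{\max}$. At most $U_{\max}>0$ can be exported per slot, and any further generation is curtailed. A net demand $y$ gives the bill
$$\beta_t(y)=P_{b,t}\,y^+-P_{s,t}\min\{y^-,U_{\max}\}.$$

*2) Battery storage:* The stored energy satisfies $z_0=0$ and $z_t=z_{t-1}+u_t\in[0,B]$. Let $\eta_c,\eta_d\in(0,1]$ be the efficiencies, and let $R_{\max},D_{\max}>0$ be the charging and discharging limits. We require
$$-\min\{D_{\max},(W_t-S_t)^++U_{\max}\}/\eta_d\le u_t\le\eta_cR_{\max}.\tag{1}$$
Thus $|u_t|\le\Gamma\triangleq\max\{\eta_cR_{\max},D_{\max}/\eta_d\}$. The action $u$ raises the bill by
$$f_t(u)=\beta_t\big(W_t-S_t+u^+/\eta_c-\eta_du^-\big)-\beta_t(W_t-S_t).$$
The function $\beta_t$ is convex and nondecreasing, and its argument is convex and increasing in $u$. Hence $f_t$ is convex and piecewise linear, with $f_t(0)=0$. It has at most four pieces, and its slopes lie in $[0,P]$, where $P\triangleq P_b^{\max}/\eta_c$.

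*3) Usage cost:* The bill savings and the throughput of a schedule are
$$J(u)=-\sum_t f_t(u_t),\qquad X(u)=\sum_tu_t^-.$$
Its *net savings* are $J(u)-\Phi(X(u))$, where $\Phi$ is convex, nondecreasing and differentiable on $[0,\infty)$. Since $\sum_t|u_t|=2X(u)+z_{T_o}$, the choice $\Phi(X)=T_oC(2X/T_o)$ reproduces the usage cost $C$ of [1] up to a constant. We do not include the fixed entry costs of [1].

## III. Problem Formulation

A real-time controller chooses $u_t$ from the inputs of slots $1,\dots,t$. The *savings curve* of an input sequence is
$$F(X)=\max\{J(u):\ u\text{ feasible},\ X(u)\le X\},\qquad X\ge0.$$
The full-period hindsight optimum is $\max_X\{F(X)-\Phi(X)\}$. Our problem is to find the largest net savings that a real-time controller can guarantee on all inputs with a given curve.

### A. Summary of Our Approach

We first view each slot as a short list of trading offers and replace the throughput limit by a toll. The hindsight problem with a toll can be solved forward in time by keeping a sorted list of marginal values. We attach a part of the physical battery to each entry of this list. The controller trades when that part first becomes eligible, whereas the hindsight schedule waits for the best price. The difference is bounded by the hindsight profit itself. For the converse, we build inputs on which waiting is a fair gamble.

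### B. Problem Transformation

*1) Offers:* A linear piece of $f_t$ on $u\ge0$, of slope $a$ and length $q$, is an *ask*: up to $q$ units can be stored at unit cost $a$. A piece on $u\le0$, of slope $b$ and length $q$, is a *bid*: up to $q$ units can be released at unit value $b$. Losses, load, generation and power limits enter only through these offers.

*2) Toll:* As the value of a parametric linear program, $F$ is concave and piecewise linear. It is also nondecreasing and bounded, with $F(0)=0$. Let $0=X_0<\dots<X_r$ be its breakpoints and $\delta_j$ its slope on $(X_{j-1},X_j)$. Then $P\ge\delta_1>\dots>\delta_r>\delta_{r+1}\triangleq0$. We call these slopes *margins*. For $h\ge0$, define
$$V(h)=\max_{X\ge0}\{F(X)-hX\}=\max_u\{J(u)-hX(u)\}.$$

*3) The guaranteed value:* Let $F'$ denote the left derivative, and put
$$K(X)=2XF'(X)-F(X),\qquad K(0)=0.\tag{2}$$
In terms of the elasticity $e=XF'(X)/F(X)$, we have $K(X)=(2e-1)F(X)$. Define
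$$\mathcal K(F,\Phi)=\max_\lambda\Big\{\sum_{j=0}^r\lambda_jK(X_j)-\Phi\Big(\sum_{j=0}^r\lambda_jX_j\Big)\Big\},\tag{3}$$
where $\lambda$ ranges over probability vectors. For $\Phi(X)=cX$, this becomes
$$\mathcal K_c(F)=\max_{0\le j\le r}\{K(X_j)-cX_j\}=\max_{X\ge0}\{K(X)-cX\}.\tag{4}$$
The two maxima agree because $K(X)-cX=(\delta_j-c)X-V(\delta_j)$ on the $j$th piece. This expression is increasing if $\delta_j>c$ and nonpositive otherwise.

## IV. Real-Time Bidirectional Control Algorithm

### A. Control for a Given Toll

We treat the capacity as a continuum of *cells* of total mass $B$. Each cell is full or empty and carries a number called its *key*.

> **Algorithm 1** (toll $h>0$). Initially, all cells are empty and have key $P+h$. In slot $t$:
>
> 1. Process the bids, from the highest price down. A bid $(b,q)$ is accepted by cells with key below $b$, lowest keys first, up to total mass $q$. These cells become empty and get key $b$.
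> 2. Process the asks, from the lowest price up. An ask $(a,q)$ is accepted by cells with key above $a+h$, highest keys first, up to total mass $q$. These cells become full and get key $a+h$.
> 3. Let $z_t$ be the mass of the full cells, and apply $u_t=z_t-z_{t-1}$.

Ties are broken arbitrarily. Cells with the same key and state can be stored as one group. Each offer creates at most one new group, so a search tree gives amortized time $O(\log t)$ per slot.

*Remark:* An empty cell may accept a bid, and a full cell may accept an ask. No energy moves in these cases. The cell only records the better price at which a clairvoyant would have traded.

### B. Control without Knowledge of the Curve

Let $\Phi(X)=cX$ with $0\le c\le P$. (For larger $c$, idling is optimal.) We combine several tolls by exponential weights, a standard way of merging online algorithms [15]. For $T_o\ge2$, put
$$g_t(u)=-f_t(u)-cu^-,\qquad M=\lceil\sqrt{T_o}\,\rceil,\qquad\theta=\frac1P\sqrt{\frac{2\ln M}{B\Gamma T_o}}.$$

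> **Algorithm 2.** Simulate $M$ controllers. Controller $0$ idles, and controller $i\in\{1,\dots,M-1\}$ runs Algorithm 1 with toll $iP/M$. In slot $t$:
>
> 1. Compute their actions $u_t^i$.
> 2. Set weights $w_t^i\propto\exp\big(\theta\sum_{s\le t}g_s(u_s^i)\big)$ that sum to one, and let $\bar u_t=\sum_iw_t^iu_t^i$.
> 3. Let $z_t$ be the point of $[0,B]$ nearest to $z_{t-1}+\bar u_t$.

## V. Performance Analysis

We begin with a fixed toll.

**Theorem 1.** *For every input sequence and every $h>0$, the schedule $u$ of Algorithm 1 is feasible. Moreover, some maximizer $X_h$ of $F(X)-hX$ satisfies*
$$X(u)\le X_h,\qquad J(u)\ge2hX_h-F(X_h)-PB.\tag{5}$$

*Proof:* See Appendix A. ∎

The error $PB$ does not depend on the horizon. If the curve is known, the tolls can be tuned to it.

**Proposition 1.** *Given $F$, $\Phi$ and $\epsilon>0$, some fixed convex combination of idling and copies of Algorithm 1 has net savings of at least $\mathcal K(F,\Phi)-PB-\epsilon$ on every input with curve $F$.*

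*Proof:* For $h\in(\delta_{j+1},\delta_j)$, the only maximizer of $F(X)-hX$ is $X_j$. As $h\uparrow\delta_j$, the savings bound in (5) tends to $K(X_j)-PB$. Average these schedules with the optimal weights in (3), using the idle schedule for $j=0$. The claim follows because the feasible set is convex, $J$ is concave, $X(\cdot)$ is convex and $\Phi$ is nondecreasing. ∎

For a linear usage cost, the curve need not be known.

**Theorem 2.** *Let $\Phi(X)=cX$ with $0\le c\le P$, and let $T_o\ge2$. For every input sequence, the schedule of Algorithm 2 is feasible and satisfies*
$$J(u)-cX(u)\ge\mathcal K_c(F)-P\Big(B+\Gamma\sqrt{T_o}+\sqrt{2B\Gamma T_o\ln M}\Big).$$

*Proof:* See Appendix B. ∎

We now show that these guarantees are optimal, curve by curve. To separate the leading term from the errors, we scale the curve and the usage cost:
$$F_n(X)=nF(X/n),\qquad\Phi_n(X)=n\Phi(X/n).$$
By (3), $\mathcal K(F_n,\Phi_n)=n\mathcal K(F,\Phi)$.

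**Theorem 3.** *Fix the system parameters, a usage cost $\Phi$ and a look-ahead $T\ge0$. Let $F$ be any concave, piecewise-linear function with $F(0)=0$ and slopes $\delta_1>\dots>\delta_r>0$ followed by $0$. Suppose that its breakpoints are integer multiples of $B$ and that $\delta_1<\eta_dP_b^{\max}$.*

*Then there is an integer $\tau$ such that, for every $\epsilon>0$ and all large $n$, some distribution on inputs of length $T_o=\tau n$ has the following properties.*

1. *Every input in its support has savings curve exactly $F_n$.*
2. *Under the usage cost $\Phi_n$, every controller has expected net savings of at most $n(\mathcal K(F,\Phi)+\epsilon)$. The controller may randomize, know the distribution, and see the next $T$ inputs.*

*These inputs can be chosen with zero load and zero generation. Alternatively, let $\eta_c\eta_d<1$ and $\rho\in(0,1)$, and let $P_b^{\max}$ be large enough. Then they can be chosen with a deterministic periodic tariff satisfying $P_{s,t}=\rho P_{b,t}$.*

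*Proof:* See Appendix C. ∎

Since $T_o=\tau n$, the errors in Proposition 1 and Theorem 2 are $o(n)$. Thus $\mathcal K$ is the exact worst-case value to leading order. For linear usage costs, advance knowledge of the curve does not raise this value.

The converse concerns guarantees based on the curve. Its inputs contain many idle slots, and its tariff is chosen to suit $F$. Better bounds may be possible from further information, such as independence or a particular tariff.

Finally, the law gives an exact competitive ratio against a benchmark that pays a toll.

**Proposition 2.** *Let $\Phi=0$ and $0<\Delta<\eta_dP_b^{\max}$. Consider the inputs whose highest bid exceeds their lowest ask by at most $\Delta$. On each of them, and for all $h\in[0,\Delta)$ at once, Algorithm 2 satisfies*
$$J(u)\ge\frac h{\Delta-h}V(h)-O\big(\sqrt{T_o\log T_o}\big).$$
*For no such $h$ can a real-time controller guarantee a larger factor with an $o(T_o)$ error.*

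*Proof:* See Appendix D. ∎

## VI. Examples

We evaluate (4) with $c=0$. Smooth curves are understood as limits of finely spaced margins.

*1) Dispersion of margins:* Let the margins be uniform on $[(1-\sigma)\delta,(1+\sigma)\delta]$, and normalize the total throughput to one. Then $F(X)=\delta((1+\sigma)X-\sigma X^2)$ and $K(X)=\delta((1+\sigma)X-3\sigma X^2)$. The worst-case capture rate is
$$\frac{\mathcal K_0(F)}{F(1)}=\begin{cases}1-2\sigma,&0\le\sigma\le1/5,\\[2pt](1+\sigma)^2/(12\sigma),&1/5\le\sigma\le1.\end{cases}$$
It is $80\%$ for $\sigma=0.1$ and $1/3$ for $\sigma=1$. In the second case, the guarantee is attained with one third of the clairvoyant's throughput.

*2) Diminishing returns:* On a range where $F(X)\propto X^e$, the guarantee is $(2e-1)F(X)$. Cycling within this range improves the guarantee only if the hindsight savings grow faster than the square root of the throughput.

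*3) Comparison with a level-based threshold:* Take a lossless battery with rate $\Gamma$ and capacity $B=m\Gamma$. An idealized drift-plus-penalty rule charges $\Gamma$ when the ask is at most $P(1-z/B)$, and discharges $\Gamma$ when the bid is at least this value. Present asks at this threshold until the battery is full, then bids at the threshold until it is empty, and repeat. The rule loses $P\Gamma$ per repetition. As $m\to\infty$, the hindsight margins become uniform on $[0,P]$, with throughput $B/2$ per repetition. Our long-run guarantee therefore tends to $PB/12$ per repetition.

## VII. Conclusion

For bidirectional storage without entry costs, the hindsight curve of savings against throughput determines, to leading order, the savings that can be guaranteed in real time. The guaranteed share is twice the elasticity of the curve, minus one. A cell-based controller attains this value, and for linear usage costs it needs no knowledge of the curve. We leave open the exact value with entry costs, and with a nonlinear usage cost when the curve is unknown.

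## Appendix A: Proof of Theorem 1

*1) Netting within a slot:* Suppose that we buy $q_1$ from the asks of slot $t$ and sell $q_2$ to its bids, within the offered quantities. Then $q_1-q_2$ satisfies (1). By convexity,
$$f_t(q_1-q_2)\le f_t(q_1)+f_t(-q_2).$$
The right side is at most the net payment for these trades, because $f_t$ uses the best offers first. Netting therefore neither lowers the savings nor raises the throughput. Since the full cells have mass in $[0,B]$, Algorithm 1 is feasible.

*2) An upper bound on $V(h)$:* Let $G$ be the total increase of the keys so far, integrated over the cells. Decreases are not subtracted. Let $Q(y)$ be the integral of the keys over the mass $y$ of cells with the lowest keys.

View any feasible schedule as a sequence of trades with the offers. Let $y$ be its current level, and let $\pi$ be its revenue so far minus its purchase costs, with an extra charge $h$ per unit bought. We claim that after every offer,
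$$\pi\le G-Q(y).\tag{6}$$
Both sides are initially zero. Below, a tilde marks values after the next offer.

For an ask $(a,q)$, add a mass $q$ of keys equal to $a+h$ to the old keys. The new keys are the lowest mass $B$ of this union. If the schedule buys $v\le q$, then $\tilde Q(y+v)\le Q(y)+(a+h)v$. This preserves (6).

For a bid $(b,q)$, add a mass $q$ of keys equal to $b$, and let $U(s)$ be the integral over the lowest mass $s$ of the union. The new keys are its highest mass $B$. Hence
$$\tilde G=G+qb-U(q),\qquad\tilde Q(s)=U(s+q)-U(q).$$
If the schedule sells $v\le\min\{q,y\}$, then $U(y+q-v)\le Q(y)+(q-v)b$. It follows that $\tilde G-\tilde Q(y-v)\ge G-Q(y)+bv$, which preserves (6).

All keys are at least $h$, so $Q(y)\ge hy$. At the end of the period, $J-hX=\pi+hy\le G$. Therefore $V(h)\le G$.

*3) A schedule that attains the bound:* Fix a cell. The offers it accepts form alternating runs of asks and of bids. The first run consists of asks, because no bid exceeds $P$. Let $m$ be the number of bid runs, and let $a_i$ and $b_i$ be the *last* prices in the $i$th ask run and the $i$th bid run. The key rises only during bid runs, from $a_i+h$ to $b_i$. Integrating over the cells, define
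$$X_h=\int m,\qquad H=\int\sum_{i=1}^m(b_i-a_i).$$
Then $G=H-hX_h$.

In hindsight, let each cell buy at $a_i$ and sell at $b_i$, for $i\le m$. This respects the capacity and the offered quantities. By step 1, $F(X_h)\ge H$. Consequently,
$$G=H-hX_h\le F(X_h)-hX_h\le V(h)\le G.$$
So $X_h$ maximizes $F(X)-hX$, and
$$F(X_h)=H,\qquad V(h)=G.\tag{7}$$

*4) The real-time schedule:* Under Algorithm 1, a cell trades at the *first* offer of each run. It discharges $m$ times, so $X(u)\le X_h$. By the acceptance rules, its $i$th sale has a price above $a_i+h$, and its $(i+1)$th purchase has a price below $b_i-h$. Its first purchase costs at most $P$. Its earnings are therefore at least
$$\sum_{i=1}^m\big[(a_i+h)-(b_i-h)\big]-P.$$
This remains true if there is no $(m+1)$th purchase, since $b_m\ge h$. Integrating and using step 1 gives $J(u)\ge2hX_h-H-PB$. With (7), this proves (5). ∎

## Appendix B: Proof of Theorem 2

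*1) One simulated controller is good:* We show that some controller has net savings of at least
$$\mathcal K_c(F)-PB-P\Gamma T_o/M.\tag{8}$$
If $\mathcal K_c(F)=0$, idling suffices. Otherwise $\mathcal K_c(F)=(\delta_j-c)X_j-V(\delta_j)$ for some $j\ge1$. Here $X_j\le\Gamma T_o/2$, since every discharged unit must first be charged. If $\delta_j-c<2P/M$, then $\mathcal K_c(F)\le P\Gamma T_o/M$, and idling again suffices.

In the remaining case, one of the simulated tolls $h$ lies in $[\delta_j-P/M,\delta_j)$. Then $X_h\ge X_j$ and $2h-\delta_j-c\ge0$. Using $F(X_h)\le V(\delta_j)+\delta_jX_h$, we obtain
$$2hX_h-F(X_h)-cX_h\ge(2h-\delta_j-c)X_j-V(\delta_j)\ge\mathcal K_c(F)-2PX_j/M.$$
Theorem 1 now gives (8).

*2) The weighted command:* Let $Z_t=\sum_i\exp(\theta\sum_{s\le t}g_s(u_s^i))$, so that $Z_0=M$. Jensen's inequality and the concavity of $g_t$ give
$$\ln\frac{Z_t}{Z_{t-1}}=-\ln\sum_iw_t^ie^{-\theta g_t(u_t^i)}\le\theta g_t(\bar u_t).$$
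Summing over $t$,
$$\sum_tg_t(\bar u_t)\ge\max_i\sum_tg_t(u_t^i)-\frac{\ln M}\theta.\tag{9}$$

*3) The cost of clipping:* The applied action $u_t$ lies between $0$ and $\bar u_t$, so it is feasible. The function $g_t$ is $P$-Lipschitz, and $|g_t|\le P\Gamma$.

Let $w_0$ be uniform. Interpolate linearly between the exponents that define $w_{t-1}$ and $w_t$. Along this path, the $\ell_1$ speed of the weights is $\theta$ times a mean absolute deviation of the numbers $g_t(u_t^i)$. Hence $\|w_t-w_{t-1}\|_1\le\theta P\Gamma$.

Let $z_t^i$ be the simulated levels, and let $y_t=\sum_iw_t^iz_t^i\in[0,B]$. Then $y_t=y_{t-1}+\bar u_t+e_t$, where
$$|e_t|=\Big|\sum_i(w_t^i-w_{t-1}^i)(z_{t-1}^i-B/2)\Big|\le\theta PB\Gamma/2.$$
The point $z_t$ lies between $y_t$ and $z_{t-1}+\bar u_t$. Therefore
$$|z_t-y_t|+|u_t-\bar u_t|=|z_{t-1}+\bar u_t-y_t|\le|z_{t-1}-y_{t-1}|+|e_t|.$$
Summing over $t$ shows that clipping costs at most $\theta P^2B\Gamma T_o/2$. Combining this with (8), (9) and the values of $\theta$ and $M$ proves the theorem. ∎

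## Appendix C: Proof of Theorem 3

We first reduce to a linear usage cost and show how to realize a string of offers as a system input. We then construct martingale strings, and combine them to obtain the prescribed curve.

### A. Reduction to a Linear Usage Cost

Let $\lambda$ be optimal in (3). Put $X^*=\sum_j\lambda_jX_j$ and $c=\Phi'(X^*)\ge0$. By first-order optimality, $\lambda$ maximizes $\sum_j\lambda_j(K(X_j)-cX_j)$. Hence
$$\mathcal K(F,\Phi)=\mathcal K_c(F)+cX^*-\Phi(X^*).$$
By convexity, $\Phi_n(X)\ge cX-n(cX^*-\Phi(X^*))$. It thus suffices to bound the expectation of $J-cX$ by $n(\mathcal K_c(F)+\epsilon)$.

### B. Realizing Strings of Offers

We use strings over a finite set of asks and bids with prices in $[L,L+\delta_1]$, together with a blank symbol. The base price $L$ is chosen below.

**Lemma 1.** *In either setting of Theorem 3, the symbols can be realized by blocks of slots of equal length such that:*

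1. *the block of an ask or bid offers a total quantity of at least $B$ on that side at that price;*
2. *all other asks are at least $L+\delta_1$, and all other bids are at most $L$;*
3. *the first $T$ slots are the same in every block.*

*Proof:* In the first setting, choose $L>0$ with $L+\delta_1<\eta_dP_b^{\max}$, and let $W_t=S_t=0$. Set $(P_{b,t},P_{s,t})$ to $(\eta_ca,0)$ for an ask $a$, and to $(P_b^{\max},b/\eta_d)$ for a bid $b$. Use $(P_b^{\max},0)$ for blanks and for the first $T$ slots. Sufficiently long blocks satisfy property 1.

In the second setting, let $\eta=\eta_c\eta_d$, and choose $L$ with $\max\{\rho,\eta\}(L+\delta_1)\le L$. Every block has the same tariff, with $P_{s,t}=\rho P_{b,t}$ and one long segment for each possible offer. Load and generation vanish except in the segment of the offer being made.

- The segment of a bid $b$ has $P_{b,t}=b/\eta_d$. It is activated by $W_t=D_{\max}$. Its asks equal $b/\eta$, and its other bids are at most $\rho b$.
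- The segment of an ask $a$ has $P_{s,t}=\eta_ca$. It is activated by $S_t=\min\{R_{\max},U_{\max}\}$. Its other asks equal $a/\rho$, and its bids are at most $\eta a$.

The choice of $L$ gives property 2. For property 3, begin each block with $T$ inactive slots of a fixed segment. ∎

All our strings begin with an ask at $L$. We record two consequences of the lemma.

*Hindsight value.* Run Algorithm 1. Keys never fall below $L+h$. They all equal $L+h$ after the first block, and afterwards they never exceed $L+\delta_1+h$. So the other offers in property 2 do not affect $G$, and all cells share one key $\kappa$ at the end of each block. This key evolves by
$$\kappa\leftarrow\max\{\kappa,b\}\ \text{ at a bid }b,\qquad\kappa\leftarrow\min\{\kappa,a+h\}\ \text{ at an ask }a.\tag{10}$$
By (7), $V(h)$ is $B$ times the total increase of $\kappa$.

*Real-time value.* Number the blocks from $0$. Give block $s$ the value $p_s=a-L$ for an ask $a$, the value $p_s=(b-c-L)^+$ for a bid $b$, and the value $p_s=0$ for a blank. Every slot of block $s$ satisfies $f_t(u)+cu^-\ge(L+p_s)u$. Let $y_s$ be the controller's level at the end of block $s$, with $y_{-1}=0$. Since the final level is nonnegative,
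$$J-cX\le-\sum_sp_s(y_s-y_{s-1}).\tag{11}$$
By property 3, $y_s$ depends only on the symbols up to $s$ and on the controller's own randomness, despite the look-ahead.

### C. Martingale Rounds with Prescribed Margins

We turn a path of numbers into a string as follows. An upward step to $p$ becomes a bid at $L+p+c$, and a downward step to $p$ becomes an ask at $L+p$. For nonnegative paths, this agrees with the definition of $p_s$.

**Lemma 2.** *Let $d_1>\dots>d_k>0$. There is a random path from $0$ to $0$, called a round, that takes finitely many values in $[0,d_1]$ and has finite expected length. It comes with random counts $N_1=1,N_2,\dots,N_k$, and the following hold.*

1. *For all nonanticipating $y_s\in[0,B]$, $\ \mathbb E\sum_sy_s(p_{s+1}-p_s)\le Bd_1$.*
2. *The means $\nu_j=\mathbb EN_j$ are positive, and $\sum_{i\le j}\nu_i(2d_j-d_i)=d_1$ for every $j$.*
3. *For every $h>0$, the key (10) started at $L+h$ returns to $L+h$, with total increase $\sum_jN_j(d_j+c-h)^+$.*

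*Proof:* We define an *attempt of type $i$* recursively. It has a starting point and a direction, and its *height* is its displacement in that direction. Its first step is to height $d_k$. At height $d_j$, it proceeds as follows.

- If $j=i$, it ends in *success*.
- If $j>i$, it tosses a coin. With probability $d_k/(d_k+d_{j-1}-d_j)$, it steps to height $d_{j-1}$. Otherwise it launches an attempt of type $j$ in the opposite direction.
- If the launched attempt fails, the path is back at height $d_j$, and the coin is tossed again. If it succeeds, the path is back at height $0$, and the launching attempt ends in *failure from height $d_j$*.

A round makes upward attempts of type 1 from $0$ until one succeeds. It then makes downward attempts of type 1 from $d_1$ until one succeeds. For $j\ge2$, let $N_j$ count the successful attempts of type $j$.

By induction from $i=k$ down to $i=1$, an attempt of type $i$ takes finitely many heights, all in $[0,d_i]$. It has finite expected length and a positive probability of success. Hence the round has finite expected length.

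*Property 1.* Apart from the first step of each type-1 attempt, every step is decided by a coin. The step is then either $d_{j-1}-d_j$ forward or $d_k$ backward, and its conditional mean is zero. By optional stopping, an attempt of type $i$ reaches height $d_j$ with probability $d_k/d_j$, for each $j\ge i$.

The expected number of upward type-1 attempts is therefore $d_1/d_k$. Their first steps have size $d_k$, and no other step has positive conditional mean. Property 1 follows, since the steps are bounded and the expected length is finite.

*Property 2.* Put $Y_j=d_1+\sum_{i\le j}\nu_id_i$. A round has two successes of type 1 and, on average, $\nu_i$ successes of type $i\ge2$. Dividing by the success probabilities shows that the expected number of attempts of types $1,\dots,j-1$ is $Y_{j-1}/d_k$.

Each of these attempts fails from height $d_j$ with probability $d_k/d_j-d_k/d_{j-1}$. Such failures correspond one-to-one to successes of type $j$. Hence, for $j\ge2$,
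$$\nu_j=\Big(\frac1{d_j}-\frac1{d_{j-1}}\Big)Y_{j-1}>0,\qquad Y_j=\Big(2-\frac{d_j}{d_{j-1}}\Big)Y_{j-1}.\tag{12}$$
We claim that $\sum_{i\le j}\nu_i=Y_j/(2d_j)$. This holds for $j=1$, and (12) gives the induction step:
$$\frac{Y_{j-1}}{2d_{j-1}}+\nu_j=Y_{j-1}\Big(\frac1{d_j}-\frac1{2d_{j-1}}\Big)=\frac{Y_j}{2d_j}.$$
Thus $\sum_{i\le j}\nu_i(2d_j-d_i)=Y_j-(Y_j-d_1)=d_1$.

*Property 3.* We shorten the string by two rules.

- (R1) Of two consecutive bids, delete the lower. Of two consecutive asks, delete the higher.
- (R2) In (bid $w$, ask $a$, bid $b$, ask $a$) with $w\ge b$, delete the last two offers. Do the same in (ask $w$, bid $b$, ask $a$, bid $b$) with $w\le a$.

Rule (R1) changes neither the later keys nor the total increase. We check that (R2) preserves the later keys and lowers the total increase by $(b-a-h)^+$.

In the first pattern, the key after two offers lies in $[\min\{w,a+h\},a+h]$. If $b\ge a+h$, it equals $a+h$, rises to $b$ and returns. Otherwise the last two offers do not move it. If $a=L$, the key after the ask is always $L+h$, so the initial bid $w$ is not needed.

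In the second pattern, the key after two offers lies in $[b,\max\{b,w+h\}]$. If $b\ge a+h$, it equals $b$, falls to $a+h$ and returns. Otherwise the last two offers do not move it.

Call an attempt of type $i$ *prepared* if the shortened string before it ends with an offer at its height $d_i$ and then an offer at its height $0$. These must be a bid and an ask for an upward attempt, and an ask and a bid for a downward one. An upward attempt from $0$ is also prepared if an ask at $L$ precedes it.

We claim that a prepared attempt reduces to its last offer if it succeeds, and to nothing if it fails. We also claim that the reduction applies (R2) once, with $b-a=d_j+c$, for each successful type-$j$ attempt launched inside it at any depth.

We argue by induction from $i=k$ down. Whenever the attempt stands at height $d_j$, its string so far has been reduced to the single offer at that height. Indeed, forward steps are absorbed by (R1). Each attempt it launches is prepared by that offer and the offer at height $0$, so the failed ones vanish by induction. If a launched attempt succeeds, the string ends with offers at heights $d_i,0,d_j,0$, the first being unnecessary when the start is an ask at $L$. Then (R2) removes the last two. This proves the claim.

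The type-1 attempts of a round are prepared in turn. The round thus reduces to a bid at $L+d_1+c$ followed by an ask at $L$. This pair contributes $(d_1+c-h)^+$, which completes property 3. ∎

### D. Decomposing the Curve

Let $m_j=(X_j-X_{j-1})/B$, a positive integer, and let $d_j=\delta_j-c$. Let $I_0=\{j:d_j>0\}$. For a vector $x\ge0$ indexed by $I_0$, put
$$k_j(x)=\sum_{i\le j}x_i(2d_j-d_i).$$
Write $m=(m_j)_{j\in I_0}$. By (2), $Bk_j(m)=K(X_j)-cX_j$.

For a nonempty $I\subseteq I_0$, apply Lemma 2 to $(d_j)_{j\in I}$. Let $\nu^I$ be the resulting vector of means, extended by zeros, and let $d_I=\max_{j\in I}d_j$. Then $k_j(\nu^I)=d_I$ for every $j\in I$.

**Lemma 3.** *There are finitely many sets $I_\ell\subseteq I_0$ and weights $\omega_\ell>0$ such that*
$$m=\sum_\ell\omega_\ell\nu^{I_\ell},\qquad B\sum_\ell\omega_\ell d_{I_\ell}\le\mathcal K_c(F).$$

*Proof:* Let $\phi(x)$ be the maximum of $k_j(x)$ over the support of $x$, with $\phi(0)=0$. Given $x\ne0$ with support $I$, put
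$$\omega=\min_{j\in I}x_j/\nu_j^I,\qquad x'=x-\omega\nu^I.$$
Then $x'\ge0$ has a strictly smaller support, and $k_j(x')=k_j(x)-\omega d_I$ for all $j\in I$. Hence $\phi(x')\le\phi(x)-\omega d_I$. This also holds when $x'=0$, since then $\phi(x)=\omega d_I$.

Repeat this step from $x=m$ until the vector vanishes. Summing the inequalities and using $B\phi(m)\le\mathcal K_c(F)$ proves the lemma. ∎

### E. Completion of the Proof

Fix $\zeta\in(0,1/2)$. After the initial ask at $L$, play $\lfloor(1-\zeta)n\omega_\ell\rfloor$ independent rounds for each set $I_\ell$. Let $\Lambda$ be the total number of steps, and let $N_j$ now denote the total count for margin $\delta_j$. Put $N_j=0$ for $j\notin I_0$.

By the law of large numbers, $N_j/n\to(1-\zeta)m_j$ for $j\in I_0$, and $\Lambda/n$ converges in $L^1$. There is therefore a constant $\tau_0$, independent of $\zeta$, for which the event
$$\mathcal E=\{\Lambda\le\tau_0n\}\cap\{(1-2\zeta)nm_j\le N_j\le nm_j\text{ for all }j\in I_0\}$$
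has probability tending to one.

Our input distribution is obtained by conditioning on $\mathcal E$ and completing the string. For each $j\le r$, append $nm_j-N_j$ pairs (bid $L+\delta_j$, ask $L$). Then pad with blanks to $\tau n$ slots, for a constant $\tau$ independent of $\zeta$ and $n$. By (10) and Lemma 2, every resulting input has
$$V(h)=nB\sum_jm_j(\delta_j-h)^+\quad\text{for all }h>0.$$
Its curve is $\inf_{h>0}\{V(h)+hX\}=F_n(X)$. This proves the first assertion.

Now fix a controller. Extend it to the unconditioned rounds by letting it idle once the string is inconsistent with $\mathcal E$. Since $p_0=p_\Lambda=0$, summation by parts shows that the rounds contribute
$$A=\sum_{s=0}^{\Lambda-1}y_s(p_{s+1}-p_s)$$
to the right side of (11). Lemmas 2 and 3 give $\mathbb EA\le n\mathcal K_c(F)$.

We have $|A|\le B\delta_1\Lambda$, and $\Lambda/n$ is uniformly integrable. Thus $\mathbb E[A\mid\mathcal E]\le n\mathcal K_c(F)+o(n)$. Each appended pair contributes at most $B(\delta_j-c)^+$, and on $\mathcal E$ these contributions total at most $2\zeta nF(X_r)$. Therefore
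$$\mathbb E[J-cX\mid\mathcal E]\le n\mathcal K_c(F)+2\zeta nF(X_r)+o(n),$$
where the $o(n)$ term does not depend on the controller. Taking $\zeta$ small and then $n$ large proves the second assertion. ∎

## Appendix D: Proof of Proposition 2

Every discharged unit was bought earlier, so $V(\Delta)=0$. For almost every $s>0$, the maximizer $X_s$ is unique and $V'(s)=-X_s$. Hence $-(sV(s))'=2sX_s-F(X_s)$, and
$$hV(h)=\int_h^\Delta\big(2sX_s-F(X_s)\big)\,ds.\tag{13}$$
If $X_s>0$, then $s\le F'(X_s)$. The integrand is thus at most $K(X_s)\le\mathcal K_0(F)$, which also holds if $X_s=0$. So $hV(h)\le(\Delta-h)\mathcal K_0(F)$, and Theorem 2 gives the guarantee.

For optimality, take the margins $\Delta,\Delta(1-1/r),\dots,\Delta/r$. Their means $\nu_j$ in (12) are rational. Choose a curve $F$ with these margins, whose piece lengths are integer multiples of $B$ proportional to the $\nu_j$. By Lemma 2, $K(X_j)=\mathcal K_0(F)$ for every $j\ge1$.

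For $s\in(\delta_{j+1},\delta_j)$, the integrand in (13) equals $K(X_j)-2(\delta_j-s)X_j$. This is at least $\mathcal K_0(F)-2\Delta X_s/r$. Since $\int_h^\Delta X_s\,ds=V(h)>0$, we obtain
$$\frac{\mathcal K_0(F)}{V(h)}\le\frac{h+2\Delta/r}{\Delta-h}.$$
The inputs of Theorem 3 for this curve have all asks at least $L$ and all bids at most $L+\Delta$. On them, the benchmark earns $nV(h)$. Every controller earns at most $n(\mathcal K_0(F)+\epsilon)$ in expectation, and $T_o=\tau n$. Letting $n\to\infty$, then $\epsilon\to0$, and finally $r\to\infty$ excludes every larger factor. ∎
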